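# A Sharp Densification Threshold for Energy Efficient Heterogeneous Networks with Strongly Coupled Rayleigh Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many self-interested small cells can share a band? We study the bits-per-joule game of one macro cell and $F\sim\beta K\ln K$ mutually interfering small cells on $K\to\infty$ carriers. Fading is independent Rayleigh and the small cells are statistically identical. Let $\gamma^*$ be the efficient SINR, $\lambda$ the ratio of mean cross gain to mean direct gain, and $\beta^*=1/\ln(1+\lambda\gamma^*)$. With high probability, the small cells have no pure equilibrium when $\beta>\beta^*$. When $\beta<\beta^*$ and $\lambda\gamma^*\ge5.31$, an exact Stackelberg equilibrium exists, with leader-favorable selection and single-band followers. In every such equilibrium, the macro cell asymptotically keeps its interference-free efficiency and almost all small cells keep a fraction $1-\beta/\beta^*$ of theirs. For all $\beta$ and $\lambda$, we also find the largest efficiency that a planner can give to almost all small cells. Selfish sequential play attains it under a per-carrier quota and finitely many capped power levels.

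## I. Introduction

An operator who keeps adding small cells to a fixed band needs to know how far this can go when each cell chooses its own carrier and power. For the bits-per-joule utility of [1], Meshkati *et al.* [2] showed that a best response needs only one carrier, and that the multi-carrier game may have no pure equilibrium. Hierarchy was brought to energy games in [3]. Haddad, Wiecek, Habachi and Hayel [4] raised the issue of scaling from sparse to super-dense deployments and analyzed a Stackelberg game led by the macro cell. In their model, small cells do not interfere with one another and players do not outnumber carriers.

Later work treats two users [5], or a multi-level hierarchy that again has no more users than carriers [6]. For rate utilities, Bistritz and Leshem study pure equilibria under random fading with as many channels as users [7], and approximate equilibria in a model without small-scale fading [8]. Ebrahimi and Khandani [9] show that, on one carrier with on-off powers, at most about $\ln N/\ln(1+\gamma)$ of $N$ Rayleigh links can reach SINR $\gamma$. Their counting argument is the origin of our upper bounds. We know of no earlier existence result for the energy game in which the number of interfering cells per carrier grows.

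We remove both restrictions of [4], in a model with independent Rayleigh fading and statistically identical small cells. We locate the density above which pure equilibria cannot exist, and prove that below it the equilibrium efficiency falls linearly with density (Proposition 1). Our main result is that, under strong coupling, exact equilibria exist all the way up to this threshold (Proposition 2). The coupling condition covers equal mean gains with the usual efficiency function and packets of at least 38 bits. Finally, we show that a multi-level hierarchy with admission and power limits attains the planner's optimum on both sides of the threshold (Proposition 3).

The existence proof uses no potential function. It rests on a small asymmetry: on a carrier with $m$ cells, a member faces $m-1$ interferers while an outsider would face $m$. This produces polynomially many groups that every member likes and no outsider wants to join. We select one group per carrier, so that the groups partition the network, using the spread theorem of Frankston, Kahn, Narayanan and Park [10].

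## II. System Model

Cell $0$ is the macro cell and cells $1,\dots,F$ are small cells. On carrier $k\in\{1,\dots,K\}$, cell $i$ has direct gain $g_i^k$, and the gain from transmitter $j$ to the user of cell $i$ is $\lambda_{ji}h_{ji}^k$. All $g_i^k$ and $h_{ji}^k$ are independent exponential variables of mean one. Thus, unlike in [4], each transmitter–receiver pair has its own gain. Between small cells, $\lambda_{ji}=\lambda>0$. The means from and to the macro cell are two arbitrary positive constants.

We normalize the noise variance and the transmission rates to one. If cell $j$ uses power $p_j^k$ on carrier $k$, the SINR of cell $i$ there is $t_i^kp_i^k$, where

$$t_i^k=\frac{g_i^k}{1+\sum_{j\ne i}\lambda_{ji}h_{ji}^kp_j^k}$$

is its *effective gain*. Throughout,

$$L=\ln K,\qquad F=(\beta+o(1))KL,$$

with $\beta>0$ fixed. "With high probability" (w.h.p.) refers to $K\to\infty$.

## III. Network Energy-Efficiency Analysis

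As in [2], [4], cell $i$ chooses $\mathbf p_i\in[0,\infty)^K$ and receives

$$u_i=\frac{\sum_k f(t_i^kp_i^k)}{\sum_kp_i^k},$$

with $u_i=0$ if it is silent. We always assume:

**(A1)** The function $f:[0,\infty)\to[0,1]$ is increasing, positive and continuously differentiable on $(0,\infty)$, and $f(x)=o(x)$ at $0$. The elasticity $xf'(x)/f(x)$ is strictly decreasing.

This holds for the usual choice $f(x)=(1-e^{-x})^B$ with $B\ge2$. Under (A1), $f(x)/x$ has a unique maximizer $\gamma^*$. Put

$$u^*=\frac{f(\gamma^*)}{\gamma^*},\qquad a=\lambda\gamma^*,\qquad \alpha=\ln(1+a),\qquad \beta^*=\frac1\alpha .$$

A cell alone in the network obtains $u^*\max_kg_i^k$, which is $(1+o(1))u^*L$ w.h.p.

Only Proposition 2 needs the following strong coupling condition:

**(A2)** $I:=\alpha-\dfrac a{1+a}>1$.

It holds whenever $a\ge5.31$. In particular, it holds for $\lambda=1$ and $B\ge38$.

## IV. The Game Theoretic Formulation

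### A. The non-cooperative game problem

Fix $\mathbf p_0$. A *follower equilibrium* is a profile in which each small cell uses one carrier and none can gain by deviating to any vector in $[0,\infty)^K$. It is an exact pure Nash equilibrium among the small cells. By Lemma 1 in the Appendix, the single-carrier requirement only settles ties.

### B. The hierarchical game formulation

The macro cell commits to any $\mathbf p_0$, and the small cells respond with a follower equilibrium. A *Stackelberg equilibrium* is such a pair that maximizes $u_0$. This is the leader-favorable convention for selecting among follower equilibria.

## V. Dense Network Model

We first determine what any equilibrium must look like.

**Proposition 1.** *(i) If $\beta>\beta^*$, then w.h.p. there is no $\mathbf p_0$ for which the small cells have a pure Nash equilibrium, whether single-band or not.*

*(ii) If $\beta<\beta^*$, then w.h.p., for every $\mathbf p_0$ with $\sum_kp_0^k\le K^{1/4}$ and every follower equilibrium, all but $o(F)$ small cells have*

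$$u_i=\Big(1-\frac\beta{\beta^*}+o(1)\Big)u^*\ln K. \tag{1}$$

Under strong coupling, the threshold in (i) is sharp.

**Proposition 2.** *Assume (A2) and $\beta<\beta^*$. Then w.h.p. a follower equilibrium exists for $\mathbf p_0=0$, and the hierarchical game has a Stackelberg equilibrium. In every Stackelberg equilibrium,*

$$u_0=(1+o(1))u^*\ln K,$$

*and all but $o(F)$ small cells satisfy (1).*

So the selfish network sustains about $K\ln K/\ln(1+\lambda\gamma^*)$ small cells and no more. Each additional cell per carrier uses up $\ln(1+\lambda\gamma^*)$ of the diversity gain $\ln K$. The macro cell escapes this cost to first order, and the proof shows that one band suffices for it to do so.

## VI. Super-Dense Network Model

Beyond $\beta^*$, the network can function only if cells accept an SINR below $\gamma^*$. Define

$$U(\beta)=\max_{x>0}\frac{f(x)}x\big(1-\beta\ln(1+\lambda x)\big).$$

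The maximum is positive for every $\beta$. Let $x^\circ$ attain it, and put $\theta=(1-\beta\ln(1+\lambda x^\circ))L$ and $P=x^\circ/\theta$.

Consider the following *licensed hierarchy*.

1. The macro cell keeps its best carrier for itself and offers $Q=\lceil F/K\rceil+1$ licenses on each other carrier.
2. The allowed powers form any fixed set of at most $K$ levels in $(0,P]$ that includes $P$.
3. The small cells move in the order $1,\dots,F$, knowing all gains and earlier moves. Each selects one free license and one power level to maximize its final utility. Ties are broken in a fixed order.

Backward induction gives a unique outcome.

**Proposition 3.** *Let $\beta,\lambda,\delta>0$.*

*(i) There is $\delta'>0$ such that w.h.p. no power allocation, centralized or multi-band, gives $(1-\delta')F$ small cells a utility of at least $(U(\beta)+\delta)\ln K$.*

*(ii) In the licensed hierarchy, w.h.p. all but $o(F)$ small cells obtain at least $(U(\beta)-\delta)\ln K$. The macro cell obtains its interference-free optimum.*

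The function maximized in $U(\beta)$ has negative derivative at $\gamma^*$. Hence $U(\beta)$ strictly exceeds the coefficient in (1), and their ratio diverges as $\beta\uparrow\beta^*$.

## VII. Numerical Illustrations

Take $\lambda=1$ and $B=100$. Then $\gamma^*\approx6.47$, $u^*\approx0.132$, $I\approx1.15$ and $\beta^*\approx0.497$. The table evaluates the limits of $u_i/\ln K$ for a typical small cell. These are asymptotic values, not simulations, and convergence may be slow.

| $\beta$ | 0.10 | 0.30 | 0.45 | 0.55 |
|---|---|---|---|---|
| Stackelberg equilibrium | 0.106 | 0.052 | 0.013 | none exists |
| Licensed hierarchy | 0.106 | 0.054 | 0.020 | 0.005 |

## VIII. Conclusion

With strongly coupled, independent Rayleigh links, selfish densification has a sharp limit, and efficiency falls linearly on the way to it. A hierarchy with a quota and a power cap passes this limit and matches the planner's optimum for almost all cells. We have not settled existence when (A2) fails or when $\beta=\beta^*$, and we have not treated unequal path losses among small cells. The existence proof does not give an efficient algorithm.

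## References

[1] D. Goodman and N. Mandayam, "Power control for wireless data," *IEEE Personal Commun.*, vol. 7, 2000.

[2] F. Meshkati, M. Chiang, H. V. Poor and S. C. Schwartz, "A game-theoretic approach to energy-efficient power control in multicarrier CDMA systems," *IEEE JSAC*, vol. 24, 2006.

[3] S. Lasaulce, Y. Hayel, R. El Azouzi and M. Debbah, "Introducing hierarchy in energy games," arXiv:0903.2966.

[4] M. Haddad, P. Wiecek, O. Habachi and Y. Hayel, "A game theoretic analysis for energy efficient heterogeneous networks," arXiv:1310.3883.

[5] M. Haddad, P. Wiecek, O. Habachi and Y. Hayel, "On the two-user multi-carrier joint channel selection and power control game," arXiv:1408.4178.

[6] P. Wiecek, M. Haddad, O. Habachi and Y. Hayel, "Toward fully coordinated multi-level multi-carrier energy efficient networks," arXiv:1502.01157.

[7] I. Bistritz and A. Leshem, "Game theoretic dynamic channel allocation for frequency-selective interference channels," arXiv:1705.02957.

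[8] I. Bistritz and A. Leshem, "Approximate best-response dynamics in random interference games," arXiv:1706.05081.

[9] M. Ebrahimi and A. K. Khandani, "Rate-constrained wireless networks with fading channels: Interference-limited and noise-limited regimes," arXiv:0710.5194.

[10] K. Frankston, J. Kahn, B. Narayanan and J. Park, "Thresholds versus fractional expectation-thresholds," *Ann. of Math.*, vol. 194, 2021.

[11] S. Kandukuri and S. Boyd, "Optimal power control in interference-limited fading wireless channels with outage-probability specifications," *IEEE Trans. Wireless Commun.*, vol. 1, 2002.

[12] N. Alon and J. Spencer, *The Probabilistic Method*, Wiley, Section 7.7.

[13] B. Bollobás, "The chromatic number of random graphs," *Combinatorica*, vol. 8, 1988.

[14] C. McDiarmid, "Clutter percolation and random graphs," *Math. Programming Study*, vol. 13, 1980.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *JASA*, vol. 58, 1963.

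## Appendix

We begin with a result of [2]. It follows by summing $f(tp)\le u^*tp$ over the carriers.

**Lemma 1.** *We have $u_i\le u^*\max_kt_i^k$. Equality holds exactly when $\mathbf p_i\neq0$ and every carrier used by $i$ maximizes $t_i^k$ and has SINR $\gamma^*$.*

For independent unit exponentials $g,h_j$ and constants $t,b_j\ge0$, we use the standard formula [11]

$$\mathbb P\Big(g\ge t+\sum_jb_jh_j\Big)=e^{-t}\prod_j(1+b_j)^{-1}. \tag{2}$$

A union bound shows that w.h.p.

$$g_i^k\le3L,\qquad K^{-4}\le h_{ji}^k\le L^2\qquad\text{for all }i,j,k. \tag{3}$$

We drop the carrier index when the carrier is fixed. The next lemma extends the count in [9] to arbitrary powers.

**Lemma 2.** *Fix $x_0>0$. W.h.p. the following holds on every carrier, for every set $S$ of $m\ge\sqrt L$ small cells. If positive numbers $t_i,p_i$ satisfy $t_ip_i\ge x_0$ and $g_i\ge t_i(1+\lambda\sum_{j\in S\setminus i}h_{ji}p_j)$ for all $i\in S$, then*

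$$\bar t+(m-1)\ln(1+\lambda\hat x)\le(1+o(1))L. \tag{4}$$

*Here $\bar t$ is the arithmetic mean of the $t_i$, and $\hat x$ is the geometric mean of the $t_ip_i$.*

*Proof.* Under (3), $t_i\le3L$ and $t_ip_j\le K^5$ for $i\ne j$. With $p_{\max}=\max_jp_j$, it follows that $p_j/p_{\max}\in[K^{-6},1]$ and $t_ip_{\max}\in[x_0,K^{11}]$. Round these two quantities down to integer powers of $1+1/L$, and let $b_{ij}$ be the resulting approximation of $t_ip_j$. Including $\lfloor t_i\rfloor$, there are at most $L^6$ rounded choices per cell.

For fixed rounded data, (2) shows that the rounded inequalities hold with probability $e^{-\Phi}$, where

$$\Phi=\sum_i\Big[\lfloor t_i\rfloor+\sum_{j\ne i}\ln(1+\lambda b_{ij})\Big].$$

There are at most $K(FL^6)^m$ choices of carrier, set and data. So w.h.p. all feasible choices have $\Phi\le m(\ln F+6\ln L+2\sqrt L)$.

Undoing the rounding increases $\Phi$ to at most $(1+1/L)^2\Phi+m$. The mean of $\ln(t_ip_j)$ over ordered pairs $i\neq j$ is $\ln\hat x$. Convexity of $y\mapsto\ln(1+\lambda e^y)$ now gives (4). ∎

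### A. Proof of Proposition 1

In an equilibrium, every small cell is active at SINR $\gamma^*$, and some carrier holds at least $F/K$ of them. Then (4) gives $\alpha\beta\le1+o(1)$, which proves (i).

For (ii), let $S_k$ be the set of small cells on carrier $k$, and let $t_i$ be the effective gain of $i$ on its own carrier. Thus $u_i=u^*t_i$. Apply (4) when $|S_k|\ge\sqrt L$, and use $t_i\le3L$ otherwise. By Cauchy–Schwarz,

$$\sum_it_i\le(1+o(1))FL-\alpha\sum_k|S_k|^2\le(1-\alpha\beta+o(1))FL. \tag{5}$$

Fix a small $\delta>0$ with $y_0:=(1-\alpha(\beta+\delta)-\delta)L>0$. Suppose that at least $\lceil K/L\rceil$ cells have $t_i\le y_0$. Let $Z$ consist of the $\lceil K/L\rceil$ cells with smallest $t_i$, and let $y\le y_0$ be the largest of their values.

By counting, there is a set $\mathcal K$ of $\Omega(K)$ carriers with $|S_k|\le(\beta+\delta)L$, $S_k\cap Z=\emptyset$ and $p_0^k\le K^{-1/4}$. Cells on these carriers use power at most $\gamma^*/y$. For $i\in Z$ and $k\in\mathcal K$, equilibrium requires $t_i^k\le y$. By (3), this implies

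$$g_i^k\le y_0+1+a\sum_{j\in S_k}h_{ji}^k. \tag{6}$$

These inequalities no longer involve powers. For a fixed assignment and fixed $Z,\mathcal K$, they are independent, and by (2) each fails with probability at least $K^{\delta-1}/e$. So they all hold with probability $\exp(-\Omega(K^{1+\delta}/L))$. There are only $K^F2^{F+K}=\exp(O(KL^2))$ choices to consider.

Hence w.h.p. all but $o(F)$ cells have $t_i>y_0$ in every equilibrium. Since $\delta$ is arbitrary, (5) gives (1). ∎

### B. Proof of Proposition 2

We call a probability *negligible* if it is at most $\exp(-K^{\Omega(1)})$. Two published tools are needed.

- **Talagrand's inequality** [12]. Let $Y$ be a function of independent coordinates that changes by at most one when one coordinate changes. If $Y\ge b$ can always be certified by $mb$ coordinates, then $\mathbb P(Y\le b/2)\,\mathbb P(Y\ge b)\le e^{-b/(16m)}$.
- **The spread theorem** [10, Theorem 1.6 and Remark 2.2]. Suppose a random $\ell$-subset of a finite set $X$ contains each $T\subseteq X$ with probability at most $\psi^{|T|}$. Keep each element of $X$ independently with probability at least $C_1\psi\ln\ell$, where $C_1$ is an absolute constant. Then the kept set contains a possible value of the random subset, with probability tending to one as $\ell\to\infty$.

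#### 1) Parameters and teams

Put

$$c=\min\Big\{1,\frac{(a-\alpha)\beta}2\Big\},\quad K_0=\lceil K^{1-c/2}\rceil,\quad d=\Big\lceil\frac{3\ln L}\alpha\Big\rceil,\quad n=\Big\lfloor\frac{F+K_0d}K\Big\rfloor,$$

and define $s$ by $Fe^{1-s-n\alpha}=2n$. Then $n\sim\beta L$ and $s\sim(1-\alpha\beta)L$. Set

$$\kappa=\frac{an}{(1+a)s}=\Theta(1),\qquad\omega=L^{0.1},\qquad\eta=L^{-0.05},$$

$$\tau=s-\frac1{1+\kappa}-2\eta,\qquad\tau^+=s+\frac\omega{2(1+\kappa)}.$$

Fix $\delta\in(0,0.05)$ with $1+2\delta<I$, and let $M=\lceil e^{(1+\delta)n}\rceil$. Condition (A2) implies $a>5$, so $\beta<0.56$ and $M\le K^{0.6}$.

A small cell is *heavy* on a carrier if its direct gain there exceeds $(1+c)L$, and *light* otherwise.

Suppose the macro cell is silent. A set $S$ of $m=n+O(\ln L)$ small cells is a *team* on a carrier if the equations

$$g_i=t_i\Big(1+a\sum_{j\in S\setminus i}\frac{h_{ji}}{t_j}\Big),\qquad i\in S, \tag{7}$$

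have a positive solution satisfying

$$\min_it_i\ge\tau+\eta,\qquad\tau^+\le\max_it_i\le s+3\omega,\qquad|\bar t-s|\le\eta.$$

The powers $\gamma^*/t_i$ then give every member SINR exactly $\gamma^*$. A member with $t_i\ge\tau^+$ is a *captain*. An outsider $i$ has effective gain $t_i(S)=g_i/(1+a\sum_{j\in S}h_{ji}/t_j)$.

Consider an outsider whose incoming gains are independent of the team. By (2) and a first-order expansion of $\sum_j\ln(1+ax/t_j)$,

$$\mathbb P(t_i(S)\ge x)=\exp\big(-s-m\alpha-(1+\kappa)(x-s)+o(1)\big)\quad\text{for }|x-s|\le\omega. \tag{8}$$

Moreover, $t_i(S)\ge\tau-\eta$ implies

$$g_i\ge\tau-\eta+a'\sum_{j\in S}h_{ji},\qquad a'=\frac{a(\tau-\eta)}{s+3\omega}=a-o(1). \tag{9}$$

For a light cell, (9) forces $\sum_jh_{ji}\le(\frac{a+\alpha}{2a}+o(1))m$, a constant factor below its mean. So there is $c'>0$ such that

$$\mathbb P(t_i(S)\ge\tau-\eta\mid g_i)\le K^{-c'}\quad\text{whenever }g_i\le(1+c)L. \tag{10}$$

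#### 2) One carrier has many disjoint teams

**Lemma 3.** *Let $m=n+O(\ln L)$ and $\rho\in\{2,2e^{-\alpha}\}$. Let $V$ be a set of $N$ small cells with $Ne^{1-s-m\alpha}=(\rho+o(1))n$. Except with negligible probability, $V$ contains $M$ disjoint teams $S$ of size $m$, each with $t_i(S)<\tau$ for all light $i\in V\setminus S$.*

*Proof. Step 1: solving (7).* For $i\in S$, put $r_i=g_i-s-a\sum_{j\in S\setminus i}h_{ji}$. Call $S$ *regular* if $-1\le r_i\le2\omega$ for all $i$, if $\max_ir_i\ge\omega$, and if for all $i$ the quantities

$$\Big|\sum_{j\in S}r_j\Big|,\qquad\Big|\sum_{j\in S\setminus i}h_{ji}r_j\Big|,\qquad\Big|\sum_{j\in S\setminus i}h_{ji}-\frac n{1+a}\Big|$$

are at most $L^{0.8}$. Members of a regular set have $g_i=(1+\kappa)s+O(L^{0.8})$.

With $s/t_i=1-z_i$, equation (7) becomes

$$g_iz_i-a\sum_{j\in S\setminus i}h_{ji}z_j=r_i.$$

The matrix of this system is diagonally dominant with margin at least $s-1$, so its inverse has $\infty$-norm at most $1/(s-1)$. The trial solution $z_i=r_i/((1+\kappa)s)$ leaves an error $O(L^{-0.1})$ in each equation. Therefore

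$$t_i=s+\frac{r_i}{1+\kappa}+O(L^{-0.1}).$$

So a regular set is a team, and it stays one if the $t_i$ move by $o(\eta)$.

*Step 2: first moment.* Call a regular set *closed* if $t_i(S)<\tau-\eta$ for all $i\in V\setminus S$. By (2), the events $r_i\ge-1$ are independent, each of probability

$$q=e^{1-s-(m-1)\alpha}=(\rho+o(1))e^\alpha n/N.$$

Given all of them, the $r_i+1$ are unit exponentials and the $h_{ji}$ inside $S$ are exponentials of rate $1+a$, all independent. Requiring one specified $r_i$ to lie in $[\omega,2\omega]$ costs a factor $e^{-o(n)}$. The remaining regularity conditions then hold with probability $1-o(1)$, by Bernstein's inequality and a union bound.

By (8), each outsider independently reaches $\tau-\eta$ with probability $(\rho+o(1))n/N$. Thus the expected number of closed sets is

$$\mu=\binom Nmq^me^{-\rho n+o(n)}=e^{(\alpha+1+\ln\rho-\rho+o(1))n}\ge e^{1.3n}.$$

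The last inequality holds for both values of $\rho$ because $a>5$.

*Step 3: intersecting pairs.* Let $|S\cap S'|=\ell\ge1$. For a shared member $i$, let $A$ and $A'$ be the sums of $h_{ji}$ over $S\setminus S'$ and over $S'\setminus S$. Since $\max(A,A')\ge(A+A')/2$, formula (2) gives

$$\mathbb P(r_i(S)\ge-1,\ r_i(S')\ge-1)\le qe^{-c_1(m-\ell)},\qquad c_1=2\ln(1+a/2)-\alpha>0.$$

For bounded $\ell$ there are two further savings.

First, regularity of $S'$ requires $A'\le n/(1+a)+L^{0.8}$. This event is independent of $r_i(S)$. By Markov's inequality for $e^{-aA'}$, its probability is at most $e^{-In+o(n)}$.

Second, apply the same averaging to (9). An outsider reaches $\tau-\eta$ against both sets with probability at most $(n/N)e^{-c_1n+o(n)}$. So the outsiders contribute a factor $e^{-2\rho n+o(n)}$, compared with at most $e^{-\rho n+o(n)}$ for general $\ell$.

Different receivers involve independent gains. Hence the expected number $\Delta$ of ordered intersecting pairs of closed sets, including equal pairs, satisfies

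$$\Delta\le\mu e^{o(n)}\sum_{\ell=1}^m\binom m\ell\frac{(Nq)^{m-\ell}}{(m-\ell)!}\,b_\ell.$$

Here we may take $b_\ell=e^{-c_1\ell(m-\ell)}$ for every $\ell$, and $b_\ell=e^{-(I+\rho)n}$ for bounded $\ell$.

Fix a large constant $J$. The terms with $\min(\ell,m-\ell)\ge J$ sum to at most $e^{O(n)-c_1Jm/2}\le1$. Those with $m-\ell<J$ sum to $n^{O(1)}$. Those with $\ell<J$ sum to at most $\mu e^{-In+o(n)}$.

Let $Y$ be the maximum number of disjoint closed sets. Turán's bound says that a graph with $v$ vertices and $w$ edges has an independent set of size at least $v^2/(v+2w)$. Together with Cauchy–Schwarz, it gives

$$\mathbb EY\ge\mu^2/\Delta\ge\min\{\mu,e^{In}\}e^{-o(n)}\ge e^{(1+2\delta)n}.$$

*Step 4: concentration.* We concentrate the number of disjoint copies, following the idea of [13]. The direct gains must first be fixed, since one large value can spoil every set.

Let $\zeta=\frac12\min\{c',\beta I\}$. Label the cells by decreasing direct gain; the cross gains remain i.i.d. Call ranks below $K^\zeta$ *top*. Call the vector $g$ *typical* if $|g_i-\ln(N/i)|\le K^{-\zeta/3}$ at all other ranks. By Chernoff's bound, $g$ is atypical with negligible probability. Since $Y\le N$, some fixed typical $\tilde g$ has $\mathbb E[Y\mid\tilde g]\ge\mathbb EY-1$.

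Members of regular sets have direct gain $(1+\kappa)s+o(L)=(1-\beta I+o(1))L$, so under $\tilde g$ they are never top. Let $Y'$ be the maximum number of disjoint sets that are closed under $\tilde g$ when top outsiders are ignored. It is at least the value of $Y$ under $\tilde g$, and it depends only on cross gains among non-top cells.

Whether $S$ qualifies depends only on the rows $(h_{ji})_i$ with $j\in S$. So Talagrand's inequality applies, with rows as coordinates and $b=\lfloor\mathbb EY'/2\rfloor$. As $\mathbb P(Y'\ge b)\ge1/N$, we get $Y'\ge4M$ except with negligible probability.

Now replace $\tilde g$ by the actual typical vector $g$. Non-top direct gains move by at most $2K^{-\zeta/3}$. By the norm bound of Step 1, the $t_i$ and the effective gains of non-top outsiders move by $O(LK^{-\zeta/3})=o(\eta)$. We therefore have $4M$ disjoint teams against which no non-top outsider reaches $\tau$.

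Finally, expose the cross gains into the top cells. By (10), each team is spoiled by a light top cell with probability at most $K^{\zeta-c'}=o(1)$. These events are independent, since the teams are disjoint. At least $M$ teams survive, except with negligible probability. ∎

#### 3) Carriers with heavy cells

Condition on the macro cell's direct gains and on the heavy cell–carrier pairs with their gains. A given pair is heavy with probability $K^{-1-c}$. So w.h.p. all these gains are at most $3L$, each carrier has at most $\lceil2/c\rceil$ heavy cells, and fewer than $K_0$ carriers have any.

Declare $K_0$ carriers *special*, including all those with a heavy cell and the macro cell's best carrier $k_0$. Call the others *ordinary*. Choose $n_k\in\{n,n+1\}$ with $\sum_kn_k=F+K_0d$.

On any one carrier, the conditioning requires the remaining small cells to be light. This event has probability $1-o(1)$. We may thus compute with unconditioned gains, at the cost of doubling failure probabilities.

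We fill the special carriers one at a time, giving carrier $k$ a team of size $m=n_k-d$. Each team may have up to $L^5$ *claimants*, meaning outsiders with effective gain at least $\tau$. Let $D$ be the set of members and claimants of earlier teams, so that $|D|=O(K_0L^5)$. Let $H$ be the set of heavy cells on the current carrier.

Consider the small cells $j\notin D\cup H$ with

$$h_{j0}\le\frac1L,\qquad h_{0j}\le\frac1L,\qquad h_{ji}\ge\frac4{a\beta}\quad\text{for all }i\in H. \tag{11}$$

Each qualifies independently with probability $\Omega(L^{-2})$. Except with negligible probability, we can take a set $V$ of $\lfloor Fe^{(m-n)\alpha}\rfloor=\Theta(F/L^3)$ of them. The gains inside $V$ are unexposed, so Lemma 3 with $\rho=2$ gives $M$ disjoint teams with no claimant in $V$. No $i\in H$ is a claimant either, since (11) makes the right side of (9) at least $(4-o(1))L>g_i$.

For one such team $S$ and a small cell $i\notin V\cup H$, put

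$$\pi_i(x)=\mathbf 1\{i\text{ is light}\}\,\mathbb P(t_i(S)\ge x\mid g_i).$$

These variables are independent over $i$. By (10), they are at most $K^{-c'}$ for $x\ge\tau$. By (8),

$$\mathbb E\sum_i\pi_i(\tau)=O(L^4),$$

$$\mathbb E\Big[\sum_{i\in D}\pi_i(\tau)+\sum_i\pi_i(\tau^+)\Big]=O(L^4)\Big(\frac{|D|}F+e^{-\omega/2}\Big)=o(1).$$

By Chernoff's bound, except with negligible probability, the two sums are at most $L^5/4$ and $1/4$ for all $M$ teams.

Fix such direct gains and expose the remaining cross gains. By Markov's inequality, each team has probability at least $1/2$ of having at most $L^5$ claimants, none in $D$ and none reaching $\tau^+$. These events are independent across teams. So some team succeeds, except with negligible probability, and we place it on the carrier.

Let $W$ be the set of small cells left after all special carriers are filled, and let $C$ be the set of all claimants. By construction,

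$$C\subseteq W,\qquad|C|\le K_0L^5,\qquad|W|=\sum_{k\text{ ordinary}}n_k.$$

#### 4) Covering the remaining cells exactly

On each of the $K_1=K-K_0$ ordinary carriers, apply Lemma 3 to all $F$ small cells with $m=n_k$. This uses $\rho=2$ if $n_k=n$, and $\rho=2e^{-\alpha}$ otherwise. W.h.p. each such carrier has a list of $M$ disjoint teams against which no outsider reaches $\tau$.

Write each team as an ordered tuple with a captain first, and choose uniformly among all admissible lists. By symmetry of the small cells, the result is a uniformly random sequence of $M$ disjoint $n_k$-tuples. The lists are independent of one another and of $W$ and $C$.

**Lemma 4.** *W.h.p. one can select a tuple from each list so that the selected tuples partition $W$ and every member of $C$ is in a first position.*

*Proof.* We first consider a binomial model on $X=\{\text{ordinary carriers}\}\times\{1,\dots,F\}^{n+1}$. When $n_k=n$, the last coordinate is a dummy and is ignored. Keep each element of $X$ independently with probability $\nu=M/(6F^{n+1})$.

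Generate a random valid selection as follows. Place the claimants uniformly in first positions, fill the other positions uniformly with $W\setminus C$, and choose dummies uniformly. Suppose that $j$ prescribed tuples belong to some valid selection and contain $w$ non-dummy entries, of which $y\le j$ are claimants. They all occur with probability

$$\frac1{(K_1)_y\,(|W|-|C|)_{w-y}\,F^{j(n+1)-w}}\le\Big(\frac{O(L)e^n}{F^{n+1}}\Big)^j.$$

Here $(v)_r\ge(v/e)^r$ denotes the falling factorial, and we used $|W|-|C|=F(1-K^{-\Omega(1)})$. Since $M\ge e^{(1+\delta)n}$, the spread theorem gives a valid selection w.h.p. in the binomial model.

We transfer this to the lists one carrier at a time, in the manner of [14]. Given all other carriers, success means that the candidates on carrier $k$ meet a certain family $\mathcal A$ of $n_k$-tuples with distinct entries. Let $x$ be the density of $\mathcal A$ among all such tuples. The binomial sample meets $\mathcal A$ with probability at most $1-e^{-Mx/3}$. It suffices to show that the list does at least as well, up to a negligible error.

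If $x\le1/M$, two given tuples of the list both lie in $\mathcal A$ with probability at most $(1+o(1))x^2$. Bonferroni's inequality then gives a hitting probability of at least $Mx/3$.

If $x>1/M$, let $w_i$ be the fraction of $\mathcal A$ that contains cell $i$. Then $w_i\le n_k/(Fx)\le K^{-0.3}$. The cells in the list form a uniformly random set of size $Mn_k$, and their total weight has mean $Mn_k^2/F=o(1)$. By Chernoff's bound for sampling without replacement [15], this weight is at most $1/2$ except with negligible probability. While the exposed weight is at most $1/2$, each new tuple lies in $\mathcal A$ with conditional probability at least $x/2$. So the list misses $\mathcal A$ with probability at most $e^{-Mx/2}$ plus a negligible term.

The errors sum to $o(1)$ over the carriers. ∎

#### 5) The equilibrium

The selected teams partition the small cells, and every cell has SINR $\gamma^*$. A non-claimant has effective gain above $\tau$ on its own carrier and below $\tau$ elsewhere. A claimant is a captain, so it has at least $\tau^+$ on its own carrier and less elsewhere. By Lemma 1, this is a follower equilibrium for $\mathbf p_0=0$.

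Now let the macro cell use only $k_0$, with power $\gamma^*/g_0^{k_0}=O(1/L)$. By (11), the noise levels of that carrier's team rise by a factor at most $1+O(L^{-2})$. The powers giving SINR $\gamma^*$ are a nonnegative linear function of the noise levels, so they rise by at most the same factor. Members' effective gains fall by $O(1/L)=o(\eta)$, and outsiders' effective gains only decrease. The adjusted profile is therefore still a follower equilibrium.

Again by (11), the macro user suffers interference $O(n/L^2)=o(1)$. Hence $u_0=(1-o(1))u^*\max_kg_0^k=(1+o(1))u^*L$. By Lemma 1, no pair does better to first order.

The leader's maximum is attained. For each carrier assignment, the equations setting every SINR to $\gamma^*$ either have no positive solution for any $\mathbf p_0$, or have a unique one that is affine in $\mathbf p_0$. The remaining equilibrium conditions are closed, and $u_0$ is continuous. Since $u_0\le K/\sum_kp_0^k$, the positive superlevel sets of $u_0$ among admissible pairs are compact.

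Finally, w.h.p. at most $K^{0.2}$ carriers have $g_0^k>0.9L$. The macro throughput is therefore at most $K^{0.2}+0.9u^*L\sum_kp_0^k$. In a Stackelberg equilibrium $u_0\ge0.95u^*L$, which forces $\sum_kp_0^k\le K^{1/4}$. Proposition 1(ii) now applies. ∎

### C. Proof of Proposition 3

(i) Put $u=U(\beta)+\delta$. A cell with $u_i\ge uL$ has a carrier on which its SINR $x_i$ and power $p_i$ satisfy $f(x_i)/p_i\ge uL$. Its effective gain there obeys $t_i\ge uLx_i/f(x_i)$. Since $t_i\le3L$ and $f(x)=o(x)$ at $0$, the SINR $x_i$ exceeds a constant $x_0>0$.

If there are $(1-\delta')F$ such cells, some carrier serves at least $(1-\delta')F/K$ of them in this way. By (A1), $\ln(x/f(x))$ is convex in $\ln x$, so on this carrier $\bar t\ge uL\hat x/f(\hat x)$. Lemma 2 and the bound $f(x)\ln(1+\lambda x)/x\le\lambda$ give

$$u\le\frac{f(\hat x)}{\hat x}\big(1-(1-\delta')\beta\ln(1+\lambda\hat x)\big)+o(1)\le U(\beta)+\delta'\beta\lambda+o(1).$$

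This is impossible when $\delta'$ is small.

(ii) Condition on the macro cell's direct gains. At least $K/2$ licenses are always free, so at least $K/L^2$ carriers are always available. The utility of a cell depends only on the actions and on the gains into its own user. By backward induction, the strategy of cell $i$ therefore depends only on the gains into users $i,\dots,F$.

Fix $\varepsilon\in(0,1)$, a complete sequence of actions and a cell $i$. Condition on the gains into users $i+1,\dots,F$. If $i$ follows the first $i-1$ actions by choosing an available carrier $k$ at power $P$, the continuation is now determined. It leaves at most $Q-1$ interferers on $k$, each with power at most $P$. By (2), the resulting effective gain is at least $(1-\varepsilon)\theta$ with probability at least

$$\exp\big(-(1-\varepsilon)\theta-(Q-1)\ln(1+\lambda x^\circ)\big)=K^{-1+\varepsilon\theta/L+o(1)}.$$

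These events are conditionally independent over $k$. Call $i$ *unlucky* for the sequence if none of them occurs. This has conditional probability at most $\exp(-K^{c_2})$ for a constant $c_2>0$, and it is determined by the gains into users $i,\dots,F$.

Conditioning successively, a given set of $\lceil K/L\rceil$ cells is entirely unlucky with probability at most $\exp(-K^{1+c_2}/L)$. There are at most $K^{2F}2^F=\exp(O(KL^2))$ choices of sequence and set. So w.h.p. every sequence, including the equilibrium one, has fewer than $\lceil K/L\rceil$ unlucky cells.

Every other cell moves optimally, and so obtains at least

$$\frac{f((1-\varepsilon)x^\circ)}P=\frac{f((1-\varepsilon)x^\circ)}{f(x^\circ)}\,U(\beta)L.$$

Taking $\varepsilon$ small gives the bound for the small cells. The macro cell is alone on its best carrier, so it obtains its interference-free optimum. ∎
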